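# The Expressive Power of Stage-Bounded Higher-Order Datalog

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charalambidis, Nomikos and Rondogiannis proved that $k$-order Datalog captures $(k-1)$-EXPTIME on ordered databases. We show that this is the extreme case of a trade-off between the order of a program and the number of stages of its bottom-up evaluation. Let $\mathcal C_0,\mathcal C_1,\mathcal C_2,\ldots$ be the classes PTIME, PSPACE, EXPTIME, EXPSPACE, 2-EXPTIME, and so on. For $k\ge2$ and $0\le j<k$, the $k$-order programs that reach their least model within a $j$-fold exponential number of stages capture $\mathcal C_{k+j-1}$ on strings. For $k\ge3$, those that derive every positive answer within a logarithmic number of stages capture $\mathcal C_{k-2}$. On unordered databases, the same fragments express exactly the homomorphism-closed Boolean queries of the same classes. No negation is used.

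**Keywords:** Higher-Order Datalog, Descriptive Complexity, Bottom-Up Evaluation.

## 1 Introduction

A Datalog program is evaluated by applying all of its rules in parallel until nothing new is derived. The number of these rounds, or *stages*, is a standard resource for first-order recursion, where it is closely tied to parallel time (Ullman and Van Gelder 1988; Immerman 1999). Higher-order programs have a second resource, the order of their predicates.

The effect of the order is well understood. On ordered databases, $k$-order Datalog captures $(k-1)$-EXPTIME (Charalambidis et al. 2019). For $k\ge2$, adding negation makes the ordering unnecessary (Charalambidis et al. 2025), and the stratified linear programs with negation capture $(k-2)$-EXPSPACE (Charalambidis et al. 2026). Jin and Mathur (2026) obtain the time classes from first-order theories generated by higher-order recursion schemes. None of these results restricts the number of stages, which for a $k$-order program may be $(k-1)$-fold exponential.

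In this paper we determine how the two resources interact. Within the range of Table 1, one additional order is worth exactly one exponential in the number of stages.

| Order | $O(\log n)$ stages | $\mathrm{poly}$ | $\exp_1(\mathrm{poly})$ | $\exp_2(\mathrm{poly})$ | $\exp_3(\mathrm{poly})$ |
|---|---|---|---|---|---|
| 2 | not covered | PSPACE | **EXPTIME** | | |
| 3 | PSPACE | EXPTIME | EXPSPACE | **2-EXPTIME** | |
| 4 | EXPTIME | EXPSPACE | 2-EXPTIME | 2-EXPSPACE | **3-EXPTIME** |

*Table 1. The first rows of our classification on strings. The bold entries are those of Charalambidis et al. (2019). To their right, the stage bound is no restriction.*

Our results are the following.

- We identify the class captured on strings by every order $k\ge2$ and every $j$-fold exponential stage bound with $0\le j<k$. It does not matter whether stages are counted until acceptance or until the entire least model has been computed. For $k\ge3$ we also identify the class given by acceptance in logarithmically many stages.
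- We extend every entry of this classification to unordered databases, without adding negation or inequality. There the programs express exactly the homomorphism-closed Boolean queries of the class. For example, second-order programs with polynomially many stages express exactly those in PSPACE.
- We show that every $k$-order program is equivalent to a $2k$-order program that accepts within $O(\log n)$ stages. For $k\ge3$, order $2k-2$ does not suffice.

Alternating hierarchies of time and space classes are known in functional settings. They arise for primitive recursion at higher types (Goerdt 1992; Goerdt and Seidl 1990; Jones 2001) and for simply typed terms and queries (Hillebrand and Kanellakis 1996; Terui 2012; Benedikt et al. 2015). These hierarchies are indexed by the order alone, and our polynomial column is their counterpart. Trading type level against the length of recursions is an idea from proof theory; see Kristiansen and Voda (2006). Our upper bound follows Terui's strategy of normalizing partially and then evaluating semantically, and our counters adapt those of Jones (2001) and Charalambidis et al. (2019). Other borrowed ideas are credited where they are used.

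Section 2 recalls the language and Section 3 states the results. Section 4 constructs the programs, and Section 5 lists open questions. Appendix A justifies an equational notation for programs, and Appendix B proves the upper bound.

## 2 Higher-Order Datalog

### 2.1 The Syntax of Programs

We use the language of Charalambidis et al. (2019). A *predicate type* has the form $\rho_1\to\cdots\to\rho_r\to o$ with $r\ge0$. Each *argument type* $\rho_i$ is either the type $\iota$ of individuals or a predicate type of positive arity. The types $\iota$ and $o$ have order $0$. The order of any other type is one more than the largest order of its arguments.

A *clause* has the form $p\,V_1\cdots V_r\leftarrow E_1,\ldots,E_q$, where $p$ is a predicate constant and the $V_i$ are distinct variables. Each $E_i$ is an equality $u\approx v$ between individuals, or a term of type $o$ built from variables and constants by application. Partial applications may occur as arguments. Variables that occur only in the body must have type $\iota$. A *$k$-order program* is a finite set of clauses whose predicate constants have order at most $k$ and whose variables have order at most $k-1$.

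A *schema* $\sigma$ is a finite nonempty set of first-order predicate constants of positive arity. A *database* is a finite set of ground facts over $\sigma$. A program over $\sigma$ has no clauses for the members of $\sigma$. Its other predicates are called *defined*, and they include a propositional predicate $\mathsf{accept}$.

### 2.2 The Semantics of Programs

Fix a program and a database $D$. A *universe* is a finite nonempty set $U$ that contains their constants. By default it is the Herbrand universe. Throughout, $n=|U|$.

The type $\iota$ denotes $U$ with the discrete order, and $o$ denotes $\{\mathit{false}<\mathit{true}\}$. An arrow type denotes the set of monotone functions, ordered pointwise. The predicates of $\sigma$ are interpreted by $D$.

The immediate consequence operator $\mathbf T$ is a monotone map on the interpretations of the defined predicates. *Stage $t$* is $\mathbf T^t(\bot)$, where $\bot$ makes every defined predicate empty. The stages increase to the least model, and $D$ is *accepted* if $\mathsf{accept}$ is true there. Treating the facts of $D$ as clauses would delay the stages by at most one.

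Let $\exp_{-1}(x)=\log_2x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. We write $\exp_j(\mathrm{poly})$ for a bound $\exp_j(p(n))$ with $p$ a polynomial. We use the following estimates from the appendices of Charalambidis et al. (2019). Their proofs depend only on the size of the universe.

**Fact 1.** *A fixed type of order $l$ has at most $\exp_l(\mathrm{poly})$ elements, which can be listed as tables in time $\exp_l(\mathrm{poly})$. The least model of a fixed $k$-order program is reached within $\exp_{k-1}(\mathrm{poly})$ stages and can be computed in time $\exp_{k-1}(\mathrm{poly})$.*

### 2.3 Systems of Equations

Our constructions are shorter when written as equations. Well-typed *formulas* $\varphi$ and *arguments* $A$ are given by

$$
\begin{aligned}
\varphi&::=\mathit{true}\mid\mathit{false}\mid u\approx v\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists x\,\varphi\mid H(A_1,\ldots,A_r),\\
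A&::=u\mid\lambda X_1\ldots X_r.\varphi .
\end{aligned}
$$

Here $r\ge1$, $u$ and $v$ are individual variables or constants, $x$ is an individual variable, and $H$ is a predicate variable or constant. When $H$ or $H(\bar A,\cdot)$ occurs as an argument, it stands for the abstraction over the missing arguments.

A *system of order $k$* has one equation $p(\bar X)=\varphi_p$ for each of finitely many defined predicates $p$ of order at most $k$. It also has a closed formula, its *goal*. The free variables of $\varphi_p$ are among $\bar X$, so all variables have order at most $k-1$.

Stage $0$ of a system is $\bot$, and stage $t+1$ is obtained by evaluating all right-hand sides in stage $t$. The system *accepts at stage $t$* if the goal is true in that stage. Until the least fixpoint is reached, every stage makes a new tuple true. Hence a system of order $k$ reaches it within $\exp_{k-1}(\mathrm{poly})$ stages. The same bound applies to any set of equations of order $k$ that mentions no other defined predicates.

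**Example 1.** Consider the second-order equation

$$\mathsf{reach}(X,y)=X(y)\vee\exists x\,(X(x)\wedge\mathsf{edge}(x,y))\vee\mathsf{reach}(\mathsf{reach}(X,\cdot),y).$$

In stage $t\ge1$, it holds of the vertices $y$ at distance at most $2^{t-1}$ from the set $X$.

The next two lemmas are proved in Appendices A and B, respectively.

**Lemma 1.** *Programs and systems can be translated into each other, preserving the order, the individual constants and the accepted databases. If the original accepts, or reaches its least fixpoint, by stage $t$, then the translation does so by stage $O(t+1)$.*

**Lemma 2.** *Let $h:U\to U'$ fix the constants of a system and map each fact of $D$ to a fact of $D'$. If the system accepts $D$ over $U$ at stage $t$, then it accepts $D'$ over $U'$ at stage $t$.*

## 3 Decision Problems, Stages, and Complexity Classes

A nonempty string $w=w_0\cdots w_{\ell-1}$ over $\{a,b\}$ is encoded by the database $\mathcal D_w$ of facts $\mathsf{input}(i,w_i,i+1)$, with the constant $\mathsf{end}$ in place of $\ell$. The empty string is encoded by $\mathsf{input}(0,\mathsf{empty},\mathsf{end})$. A program *decides* the language of those $w$ for which it accepts $\mathcal D_w$. A set of programs *captures* a class if the languages decided by its members are exactly those of the class. Our starting point is the following.

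**Theorem 1 (Charalambidis et al. 2019).** *For $k\ge1$, the $k$-order programs capture $(k-1)$-EXPTIME.*

We also consider unordered inputs. A *query* is a set of databases over a fixed schema that is closed under renaming of constants. A program *expresses* the query if it accepts exactly these databases. A *homomorphism* from $D$ to $D'$ is a map between their constants that sends facts to facts. A query $Q$ is *homomorphism-closed* if $D'\in Q$ whenever some $D\in Q$ has a homomorphism to $D'$.

**Definition 1.** A program *accepts within $s$ stages* if, on every accepted input, $\mathsf{accept}$ is true by stage $s(n)$. It *converges within $s$ stages* if, on every input, the least model is reached by stage $s(n)$.

The inputs are the databases $\mathcal D_w$ in the case of languages, and all databases in the case of queries. Convergence is the stronger condition. It concerns every predicate on every argument, including arguments that play no part in deriving $\mathsf{accept}$.

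Let $m$-EXPTIME and $m$-EXPSPACE denote deterministic time and space $\exp_m(\mathrm{poly})$, and put

$$\mathcal C_{2m}=m\text{-EXPTIME},\qquad\mathcal C_{2m+1}=m\text{-EXPSPACE}\qquad(m\ge0).$$

Call a pair of integers $(k,j)$ *admissible* if $-1\le j<k$ and $k+j\ge2$. Thus $k\ge2$, and $k\ge3$ when $j=-1$.

**Theorem 2.** *Let $(k,j)$ be admissible. The $k$-order programs that accept within $\exp_j(\mathrm{poly})$ stages capture $\mathcal C_{k+j-1}$. If $j\ge0$, so do the $k$-order programs that converge within $\exp_j(\mathrm{poly})$ stages.*

By Fact 1, the case $j=k-1$ is Theorem 1 for $k\ge2$.

**Theorem 3.** *Let $(k,j)$ be admissible. A query is expressed by a $k$-order program that accepts within $\exp_j(\mathrm{poly})$ stages if and only if it is homomorphism-closed and belongs to $\mathcal C_{k+j-1}$. If $j\ge0$, the same holds with "converges" in place of "accepts".*

Theorem 3 does not extend to $(k,j)=(1,0)$, because some homomorphism-closed PTIME queries are not expressible in Datalog (Dawar and Kreutzer 2008).

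**Corollary 1.** *Let $k\ge2$. Every $k$-order program accepts the same databases as some $2k$-order program that accepts within $O(\log n)$ stages. On strings, order $2k-1$ suffices for all $k$-order programs if and only if $(k-1)$-EXPTIME equals $(k-2)$-EXPSPACE. For $k\ge3$, order $2k-2$ does not suffice.*

*Proof.* For the first claim, start from the stage bound of Fact 1 and apply Lemma 7 below $k$ times, using Lemma 1 to pass to systems and back. The other claims follow from Theorem 2 for $(2k-1,-1)$ and $(2k-2,-1)$, together with Theorem 1 and the time hierarchy theorem. ∎

## 4 Stage-Bounded Programs and Turing Machines

Both theorems follow from two lemmas. The first is proved in Appendix B.

**Lemma 3.** *Let $(k,j)$ be admissible. The language or query of a $k$-order program that accepts within $\exp_j(\mathrm{poly})$ stages belongs to $\mathcal C_{k+j-1}$.*

**Lemma 4.** *Let $(k,j)$ be admissible and let $Q\in\mathcal C_{k+j-1}$ be a homomorphism-closed query. There is a system of order $k$ which, over every universe, expresses $Q$ and accepts within $\exp_j(\mathrm{poly})$ stages. If $j\ge0$, it converges within $\exp_j(\mathrm{poly})$ stages.*

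*Proof of Theorem 3.* By Lemmas 1, 3 and 4, it remains to show that a query expressed by a program is homomorphism-closed. Let $h$ be a homomorphism from an accepted database $D$ to $D'$. Since queries are closed under renaming, we may assume that $D$ contains no constant of the program. Extend $h$ to the universe so that it fixes those constants, and apply Lemma 2. ∎

*Proof of Theorem 2.* Lemma 3 gives one inclusion. For the other, let $L\in\mathcal C_{k+j-1}$. Consider databases that describe directed graphs with edges labelled $a$ or $b$ and with unary predicates $\mathsf{start}$ and $\mathsf{stop}$. Let $Q$ hold if the graph has a directed cycle, or a nonempty walk from $\mathsf{start}$ to $\mathsf{stop}$ that spells a word of $L$.

This query is homomorphism-closed. In an acyclic graph we need only try the words of length less than $n$, one at a time. Since $k+j-1\ge1$, it follows that $Q\in\mathcal C_{k+j-1}$.

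Take the system that Lemma 4 gives for $Q$. Replace its edge predicates by $\mathsf{input}(x,a,y)$ and $\mathsf{input}(x,b,y)$, and replace $\mathsf{start}(x)$ and $\mathsf{stop}(x)$ by $x\approx0$ and $x\approx\mathsf{end}$. For nonempty $w$, the graph defined in $\mathcal D_w$ is a single path spelling $w$. For empty $w$ it has no edges, so we add the disjunct $\mathsf{input}(0,\mathsf{empty},\mathsf{end})$ to the goal if the empty word is in $L$. The stage bounds are unaffected, and Lemma 1 yields the program. ∎

The rest of this section proves Lemma 4. We first assume an ordering and build counters (§4.1) and machine simulations (§4.2). We then exchange stages for order (§4.3) and turn fast acceptance into fast convergence (§4.4). Finally we remove the ordering (§4.5).

### 4.1 Representing Numbers

Fix $e\ge1$ and a finite set $\Delta$ of constants. The *word schema* has the predicates $\mathsf{first}$, $\mathsf{last}$, $\mathsf{next}$ and $\mathsf{word}$, of arities $1,1,2$ and $e+1$. A database over it is *proper* if:

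- $\mathsf{first}$, $\mathsf{last}$ and $\mathsf{next}$ give the endpoints and the successor relation of a linearly ordered set $S$ of $\nu\ge2$ elements;
- $\mathsf{word}$ is the graph of a function $S^e\to\Delta$.

Reading this function in lexicographic order gives the word $w\in\Delta^{\nu^e}$ *spelled* by the database. The universe may be much larger than $S$.

For tuples, $\mathsf{first}(\bar x)$ and $\mathsf{last}(\bar x)$ are the componentwise conjunctions. The lexicographic successor $\mathsf{next}(\bar x,\bar y)$ is

$$\bigvee_i\Big(\bigwedge_{h<i}x_h\approx y_h\ \wedge\ \mathsf{next}(x_i,y_i)\ \wedge\ \bigwedge_{h>i}\big(\mathsf{last}(x_h)\wedge\mathsf{first}(y_h)\big)\Big).$$

Fix $d\ge1$ and let $N_l=\exp_l(\nu^d)$. For each *level* $l\ge0$ we define *codes* of the numbers $0,\ldots,N_l-1$, tests $\mathsf{zero}_l$ and $\mathsf{pos}_l$, and notations $\mathsf{top}_l$ and $I-1$.

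A level-0 code of $i$ is the tuple of rank $i$ in $S^d$. It is passed as $d$ individual arguments. We set

$$
\begin{aligned}
\mathsf{zero}_0(I)&=\mathsf{first}(I),\\
\mathsf{pos}_0(I)&=\exists J\,\mathsf{next}(J,I),\\
\mathsf{pred}(I,J)&=\mathsf{next}(J,I)\vee(\mathsf{first}(I)\wedge\mathsf{last}(J)).
\end{aligned}
$$

At this level, an atom $H(\ldots,I-1,\ldots)$ abbreviates $\exists J\,(\mathsf{pred}(I,J)\wedge H(\ldots,J,\ldots))$. Similarly, $H(\ldots,\mathsf{top}_0,\ldots)$ abbreviates $\exists J\,(\mathsf{last}(J)\wedge H(\ldots,J,\ldots))$.

A level-$(l+1)$ code of $x$ is a relation $X$ with the following property. For every level-$l$ code $I$ of a number $i$, $X(I,\mathsf{low})$ holds exactly when bit $i$ of $x$ is $0$, and $X(I,\mathsf{high})$ holds exactly when it is $1$. Other values of $X$ are unconstrained. Codes of level $l$ have order $l$. With separate auxiliary predicates for each level, we set

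$$
\begin{aligned}
\mathsf{none}(X,I)&=\mathsf{zero}_l(I)\vee\big(\mathsf{pos}_l(I)\wedge X(I-1,\mathsf{low})\wedge\mathsf{none}(X,I-1)\big),\\
\mathsf{some}(X,I)&=\mathsf{pos}_l(I)\wedge\big(X(I-1,\mathsf{high})\vee\mathsf{some}(X,I-1)\big),\\
\mathsf{zero}_{l+1}(X)&=X(\mathsf{top}_l,\mathsf{low})\wedge\mathsf{none}(X,\mathsf{top}_l),\\
\mathsf{pos}_{l+1}(X)&=X(\mathsf{top}_l,\mathsf{high})\vee\mathsf{some}(X,\mathsf{top}_l),\\
\mathsf{flip}(X,I,b)&=(X(I,\mathsf{low})\wedge b\approx\mathsf{high})\vee(X(I,\mathsf{high})\wedge b\approx\mathsf{low}),\\
\mathsf{dec}(X,I,b)&=(\mathsf{some}(X,I)\wedge X(I,b))\vee(\mathsf{none}(X,I)\wedge\mathsf{flip}(X,I,b)).
\end{aligned}
$$

Here $X-1$ stands for $\mathsf{dec}(X,\cdot)$, and $\mathsf{top}_{l+1}$ stands for $\lambda I\,b.\ b\approx\mathsf{high}$.

**Lemma 5.** *The equations up to level $l$ have order at most $l+1$. In their least fixpoint on a proper database, $\mathsf{top}_l$ is a code of $N_l-1$. If $I$ is a level-$l$ code of $i$, then $\mathsf{zero}_l(I)$ holds iff $i=0$, $\mathsf{pos}_l(I)$ holds iff $i>0$, and $I-1$ is a code of $i-1$ modulo $N_l$.*

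*Proof.* The order bound and level $0$ are immediate. Assume the claims for level $l$, and let $X$ code $x$ at level $l+1$. By induction on the number $i$ coded by $I$, $\mathsf{none}(X,I)$ holds iff all bits of $x$ below position $i$ are $0$, and $\mathsf{some}(X,I)$ holds iff one of them is $1$. This gives the two tests. Subtracting $1$ modulo $2^{N_l}$ flips a bit exactly when all lower bits are $0$, which gives the claim for $X-1$. Finally, all bits of $\mathsf{top}_{l+1}$ are $1$. ∎

### 4.2 Simulating Turing Machines

**Lemma 6.** *Let $L\subseteq\Delta^*$ belong to $\mathcal C_r$, where $r\ge1$, and let $m=\lfloor r/2\rfloor$. There are a polynomial $p$ and a system of order $r+1-m$ with the following property. Over any universe, the system accepts a proper database iff it spells a word of $L$, and it then does so by stage $\exp_m(p(\nu))$.*

*Proof.* Take a deterministic one-tape machine for $L$ that always halts and never moves left of its first cell. It runs in time $\exp_m(\mathrm{poly})$ if $r$ is even, and in that much space if $r$ is odd.

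Describe the machine in the usual way by a local rule $f:\Gamma^3\to\Gamma$. A member of $\Gamma$ records a tape symbol and possibly a state, and $f$ gives the next content of the middle cell. We let $\Gamma$ also contain $\Delta$ and a symbol $\mathsf{yes}$. In the first step the letters of $\Delta$ become tape symbols, and the letter with a blank $\square$ on its left receives the initial state. A rejecting configuration stays unchanged. A cell with the accepting state becomes $\mathsf{yes}$, and $f$ returns $\mathsf{yes}$ whenever one of its arguments is $\mathsf{yes}$.

Let $N=N_m$. For $c:\mathbb Z_N\to\Gamma$ define

$$F(c)(i)=f\big(c(i-2),c(i-1),c(i)\big).$$

This is one update of a circular tape followed by a rotation. Let $c_w$ be $w$ padded with blanks to length $N$. Suppose that the machine uses at most $N/4$ cells on $w$, including the input, and halts after $\tau$ steps. If it rejects, $\mathsf{yes}$ occurs in no $F^t(c_w)$. If it accepts, $\mathsf{yes}$ occurs by time $\tau+2$ and spreads to two more cells per step. It therefore fills the tape for $t\ge\tau+2+N/2$.

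Choose $d$ so large that, for all $\nu\ge2$, the bound of $N/4$ cells holds and $\tau+2+N/2$ is at most $N-1$ for even $r$, and at most $2^{N-1}$ for odd $r$. The latter is possible because a halting computation in space $s$ has $2^{O(s)}$ steps.

All codes below have level $m$. Say that a relation $C$ *represents* $c$ if, for each code $I$ of a number $i$, $C(I,g)$ holds exactly for $g=c(i)$. With $\bar x,\bar y$ of length $e$, define

$$
\begin{aligned}
\mathsf{read}(I,\bar x,g)={}&(\mathsf{zero}(I)\wedge\mathsf{word}(\bar x,g))\vee(\mathsf{pos}(I)\wedge\mathsf{last}(\bar x)\wedge g\approx\square)\\
&\vee\big(\mathsf{pos}(I)\wedge\exists\bar y\,(\mathsf{next}(\bar x,\bar y)\wedge\mathsf{read}(I-1,\bar y,g))\big),\\
\mathsf{tape}(I,g)={}&\exists\bar x\,(\mathsf{first}(\bar x)\wedge\mathsf{read}(I,\bar x,g)).
\end{aligned}
$$

By induction on $i$, $\mathsf{read}$ gives the symbol $i$ places after position $\bar x$ in $w\square\square\cdots$. Hence $\mathsf{tape}$ represents $c_w$. Let $\mathit{step}[C](I,g)$ abbreviate

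$$\bigvee_{\alpha,\beta,\gamma\in\Gamma}\Big(C((I-1)-1,\alpha)\wedge C(I-1,\beta)\wedge C(I,\gamma)\wedge g\approx f(\alpha,\beta,\gamma)\Big).$$

If $C$ represents $c$, this formula represents $F(c)$.

*Even $r$.* Use the goal $\mathsf{cell}(\mathsf{top},\mathsf{top},\mathsf{yes})$ and the equation

$$\mathsf{cell}(T,I,g)=(\mathsf{zero}(T)\wedge\mathsf{tape}(I,g))\vee\big(\mathsf{pos}(T)\wedge\mathit{step}[\mathsf{cell}(T-1,\cdot)](I,g)\big).$$

Since $\mathit{step}$ is only an abbreviation, the order is $m+1$. By induction on $t$, if $T$ codes $t$ then $\mathsf{cell}(T,\cdot)$ represents $F^t(c_w)$. The goal therefore holds iff $w\in L$. Having order $m+1$, the system converges within $\exp_m(\mathrm{poly})$ stages.

*Odd $r$.* Use the goal $\mathsf{run}(\mathsf{top},\mathsf{tape},\mathsf{top},\mathsf{yes})$ and the following equation of order $m+2$, which halves the computation as in Savitch (1970):

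$$
\begin{aligned}
\mathsf{run}(T,C,I,g)={}&(\mathsf{zero}(T)\wedge\mathit{step}[C](I,g))\\
&\vee\big(\mathsf{pos}(T)\wedge\mathsf{run}(T-1,\mathsf{run}(T-1,C,\cdot),I,g)\big).
\end{aligned}
$$

The other equations have order at most $m+1$ and do not mention $\mathsf{run}$. They reach their final values by a stage $s_0\le\exp_m(\mathrm{poly})$. We claim that if $T$ codes $t$ and $C$ represents $c$, then $\mathsf{run}(T,C,\cdot)$ represents $F^{2^t}(c)$ in every stage from $s_0+t+1$ on. For $t=0$ this is the property of $\mathit{step}$. For $t>0$, apply the induction hypothesis to the inner call and then to the outer call. So from stage $s_0+N$ on, the goal holds iff $w\in L$.

In both cases the answer is correct over every universe, but the stage bound is in terms of $n$. Apply that bound to the universe consisting of $S$, $\Delta$ and the constants of the system, which has size $\nu+O(1)$. Lemma 2 transfers acceptance at the same stage to every larger universe. ∎

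### 4.3 Exchanging Stages for Order

We now apply the squaring of Example 1 to the immediate consequence operator itself. No ordering is needed for this.

**Lemma 7.** *For every system of order $k$ there is a system of order $k+1$ that accepts the same databases. If the former accepts at stage $s\ge1$, the latter accepts at stage $\lceil\log_2s\rceil+1$.*

*Proof.* Let $p_1,\ldots,p_q$ be the defined predicates, and let $\bar X=X_1,\ldots,X_q$ be fresh variables of their types. The new equations are

$$p_i^*(\bar X,\bar Y)=\varphi_{p_i}[\bar X/\bar p]\ \vee\ p_i^*\big(p_1^*(\bar X,\cdot),\ldots,p_q^*(\bar X,\cdot),\bar Y\big).$$

They have order at most $k+1$. In the goal, replace each $p_i$ by $p_i^*(\bar\emptyset,\cdot)$, where $\emptyset$ denotes an abstraction with body $\mathit{false}$.

Let $\mathbf T$ be the operator of the old system and $\mathbf M$ its least fixpoint. Stage $t$ of the new system is a monotone map $G_t$ on the old interpretations, with

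$$G_0(X)=\bot,\qquad G_{t+1}(X)=\mathbf T(X)\sqcup G_t(G_t(X)).$$

By induction, $G_{t+1}\sqsupseteq\mathbf T^{2^t}$. Also by induction, $X\sqsubseteq\mathbf M$ implies $G_t(X)\sqsubseteq\mathbf M$. Hence

$$\mathbf T^{2^t}(\bot)\sqsubseteq G_{t+1}(\bot)\sqsubseteq\mathbf M .$$

The new goal in stage $t+1$ is the old goal evaluated in $G_{t+1}(\bot)$. Both claims follow by monotonicity. ∎

### 4.4 From Acceptance to Convergence

The systems above accept early, but their predicates may keep growing on other arguments. We stop them with a clock. The clock argument also ranges over relations that are not codes, and counting down from such a relation need not terminate. We detect these cases by a positive condition, and on them we make every clocked predicate true at once.

**Lemma 8.** *Let $0\le j<k$ and let $p$ be a polynomial. Suppose that a system of order $k$ over the word schema, whenever it accepts a proper database, does so by stage $\exp_j(p(\nu))$. Then some system of order $k$ accepts the same proper databases and converges within $\exp_j(\mathrm{poly})$ stages on all databases, proper or not, over all universes.*

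*Proof.* Take a fresh copy of the counters up to level $j$, with $d$ so large that $N_j>\exp_j(p(\nu))$ for all $\nu\ge2$. For variables $T,T'$ of the type of level-$j$ codes, add

$$
\begin{aligned}
\mathsf{eq}(T,T')&=(\mathsf{zero}(T)\wedge\mathsf{zero}(T'))\vee\big(\mathsf{pos}(T)\wedge\mathsf{pos}(T')\wedge\mathsf{eq}(T-1,T'-1)\big),\\
\mathsf{live}(T)&=\mathsf{pos}(T)\wedge\mathsf{eq}(T,T),\\
\mathsf{meet}(T,T')&=\mathsf{eq}(T,T')\vee(\mathsf{pos}(T')\wedge\mathsf{meet}(T,T'-1)),\\
\mathsf{loop}(T)&=\mathsf{live}(T)\wedge(\mathsf{meet}(T,T-1)\vee\mathsf{loop}(T-1)).
\end{aligned}
$$

Let $\psi^T$ be obtained from $\psi$ by replacing each atom $q(\bar A)$, with $q$ an old defined predicate, by $q'(T,\bar A)$. This is done at all depths. Replace the old goal $\psi$ by $\psi^{\mathsf{top}}$, and the old equations by

$$q'(T,\bar X)=\mathsf{loop}(T)\vee\big(\mathsf{live}(T)\wedge\varphi_q^{\,T-1}\big).$$

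The order is at most $k$, since $j+1\le k$.

*Correctness.* On a proper database, let $T$ and $T'$ code $t$ and $t'$. In the least fixpoint, $\mathsf{eq}(T,T')$ holds iff $t=t'$, $\mathsf{live}(T)$ holds iff $t>0$, and $\mathsf{meet}(T,T')$ holds iff $t\le t'$. By induction on $t$, $\mathsf{loop}(T)$ is false and $q'(T,\cdot)$ is the value of $q$ in stage $t$ of the old system. The new goal thus says that the old system accepts at stage $N_j-1$.

*Convergence.* Now take any database and universe. The counters and the four auxiliary predicates have order at most $j+1$ and mention no $q'$. They reach their final values by a stage $s_0\le\exp_j(\mathrm{poly})$. We refer to these final values below.

The variable $T$ has $K\le\exp_j(\mathrm{poly})$ possible values. Draw an edge $T\to T'$ if $\mathsf{live}(T)$ holds and $T'$ is the value of $T-1$. For $j=0$ the latter condition means $\mathsf{pred}(T,T')$, and there may be several such $T'$.

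Suppose that there is a walk $T_0\to\cdots\to T_K$. Then $T_a=T_b$ for some $a<b$. Since $\mathsf{live}(T_a)$ holds, so does $\mathsf{eq}(T_a,T_b)$. Going backwards along the walk, we obtain $\mathsf{meet}(T_a,T_i)$ for $i=b,\ldots,a+1$, and then $\mathsf{loop}(T_i)$ for $i=a,\ldots,0$.

So if $\mathsf{loop}(T)$ is false, the longest walk from $T$ has some length $h(T)<K$. After stage $s_0$, the relations $q'(T,\cdot)$ depend only on the relations $q'(T',\cdot)$ with $T\to T'$ in the preceding stage. By induction on $h(T)$, they are constant from stage $s_0+h(T)+1$ on. If $\mathsf{loop}(T)$ is true, they are everywhere true from stage $s_0+1$ on. The whole system therefore converges by stage $s_0+K$. ∎

### 4.5 Removing the Ordering

A positive program can choose elements one after another, but it cannot check that a chosen element is new. We therefore require success both when the element is treated as new and when it is identified with any earlier element. One of these branches reflects the truth, which gives soundness. The others lead to homomorphic images of the input, which gives completeness. Bourgaux et al. (2021) use homomorphism closure in a similar way, to tolerate collapsed orderings generated by disjunctive existential rules.

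*Proof of Lemma 4.* The case $(k,-1)$ follows from the admissible case $(k-1,0)$ by Lemma 7. So assume $j\ge0$. Let $r=k+j-1$ and $m=\lfloor r/2\rfloor$. Since $j<k$, we have $j\le m$.

Let $\sigma$ be the schema of $Q$ and $e$ its largest arity. Let $\Delta$ have one constant for each subset of $\sigma$. A word $w\in\Delta^{\nu^e}$, viewed as a function on $\{0,\ldots,\nu-1\}^e$, describes the database

$$D(w)=\{R(a_1,\ldots,a_{\mathrm{ar}(R)})\ :\ R\in w(a_1,\ldots,a_e)\}.$$

The language $L$ of such words with $\nu\ge2$ and $D(w)\in Q$ belongs to $\mathcal C_r$.

Apply Lemma 6 to $L$, and then apply Lemma 7 exactly $m-j$ times. The result has order $r+1-j=k$, and its acceptance stage on proper databases is at most $\exp_j(p(\nu))$ for some polynomial $p$. Lemma 8 now gives a system $\mathsf E$ of order $k$ that recognizes $L$ on proper databases and always converges within $\exp_j(\mathrm{poly})$ stages.

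*The construction.* We turn the input of $\mathsf E$ into parameters. Take distinct constants $c_0,c_1$. Replace $\mathsf{first}(x)$ by $x\approx c_0$ and $\mathsf{last}(x)$ by $x\approx z$. Replace $\mathsf{next}$ and $\mathsf{word}$ by first-order variables $O$ and $W$. Add $O,z,W$ as parameters to every defined predicate, and pass them unchanged in all calls. The order remains $k$, because $k\ge2$. For fixed values of the parameters, the stages are those of $\mathsf E$ on the corresponding database.

Write $\mathit{goal}(O,z,W)$ for the resulting goal. We make the same replacements in the tuple abbreviations of §4.1.

Let $X+\bar u$ abbreviate $\lambda\bar v.\,X(\bar v)\vee\bigwedge_i v_i\approx u_i$. A binary variable $B$ will record identifications: $B(x,y)$ means that $x$ is represented by $y$. For $R\in\sigma$ of arity $a$ and an $e$-tuple $\bar y$, let $R^B(\bar y)$ abbreviate

$$\exists x_1\ldots x_a\,\Big(R(x_1,\ldots,x_a)\wedge\bigwedge_{i\le a}B(x_i,y_i)\Big).$$

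Add the following equations, where $\bar c_0$ is the $e$-tuple $(c_0,\ldots,c_0)$:

$$
\begin{aligned}
\mathsf{grow}(O,B,z)={}&\mathsf{fill}(O,B,z,\bar c_0,\emptyset)\\
&\vee\exists x\,\big(\mathsf{grow}(O+(z,x),B+(x,x),x)\wedge\mathsf{merge}(O,B,z,x,c_0)\big),\\[3pt]
\mathsf{merge}(O,B,z,x,y)={}&\mathsf{grow}(O,B+(x,y),z)\\
&\wedge\big(y\approx z\vee\exists y'\,(O(y,y')\wedge\mathsf{merge}(O,B,z,x,y'))\big),\\[3pt]
\mathsf{fill}(O,B,z,\bar y,W)={}&\bigvee_{\gamma\in\Delta}\Big(\bigwedge_{R\in\gamma}R^B(\bar y)\ \wedge\ \big[(\mathsf{last}(\bar y)\wedge\mathit{goal}(O,z,W+(\bar y,\gamma)))\\
&\qquad\vee\exists\bar y'\,(\mathsf{next}(\bar y,\bar y')\wedge\mathsf{fill}(O,B,z,\bar y',W+(\bar y,\gamma)))\big]\Big).
\end{aligned}
$$

The goal of the whole system is

$$\mathsf{grow}\big(\emptyset+(c_0,c_1),\ \emptyset+(c_0,c_0)+(c_1,c_1),\ c_1\big).$$

Fix an input $D$ and a universe $U$. Call $(O,z)$ a *list on $S$* if $|S|\ge2$ and $O$ is the successor relation of a linear order on $S$ from $c_0$ to $z$. For $B\subseteq U\times S$, let $B(D)$ consist of the facts $R(\bar y)$ such that some $R(\bar x)\in D$ has $B(x_i,y_i)$ for all $i$. For a list, in the least fixpoint,

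$$\mathsf{fill}(O,B,z,\bar c_0,\emptyset)\text{ holds}\iff B(D)\in Q.\tag{1}$$

Indeed, $\mathsf{fill}$ visits each tuple of $S^e$ once and chooses a letter for it. It then calls $\mathsf E$ on the proper database so obtained. Identify $S$ with $\{0,\ldots,\nu-1\}$. Every word $w$ that can be chosen satisfies $D(w)\subseteq B(D)$, and always choosing the largest permitted letter gives equality. Since $Q$ is closed under adding facts, (1) follows.

*Soundness.* We prove the following by induction on $t$: if $(O,z)$ is a list on $S$, $B$ is the identity on $S$, and $\mathsf{grow}(O,B,z)$ is true in stage $t$, then $D\in Q$.

If the first disjunct is responsible, then $B(D)\in Q$ by (1), and $B(D)\subseteq D$. Otherwise let $x$ be the witness of the second disjunct. If $x\notin S$, the induction hypothesis applies to its first conjunct. If $x\in S$, unfold $\mathsf{merge}$ along the list up to $y=x$. This shows that $\mathsf{grow}(O,B+(x,x),z)$ is true in an earlier stage. As $B+(x,x)=B$, the induction hypothesis applies again.

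The goal has the required form, so every accepted database belongs to $Q$.

*Completeness.* Let $D\in Q$. Suppose that $(O,z)$ is a list on $S$ and that $B$ is the graph of a function $Y\to S$, where $S\subseteq Y\subseteq U$. We show that $\mathsf{grow}(O,B,z)$ holds, by induction on $|U\setminus Y|$.

If $Y=U$, then $B$ gives a homomorphism from $D$ to $B(D)$. Hence $B(D)\in Q$, and (1) applies. Otherwise choose $x\in U\setminus Y$. Then $(O+(z,x),x)$ is a list, and the induction hypothesis gives $\mathsf{grow}(O+(z,x),B+(x,x),x)$. It also gives $\mathsf{grow}(O,B+(x,y),z)$ for every $y\in S$, and hence $\mathsf{merge}(O,B,z,x,c_0)$. This completes the induction. In particular, the goal holds.

*Convergence.* The predicates of $\mathsf E$ reach their final values, for all values of the parameters, by a stage $s_0\le\exp_j(\mathrm{poly})$. The arguments of $\mathsf{grow}$, $\mathsf{merge}$ and $\mathsf{fill}$ contain no defined predicates. From stage $s_0$ on, their equations therefore act as a fixed propositional Horn program, whose atoms are these three predicates applied to values.

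Every atom in the least model of this Horn program has a derivation in which no atom repeats on a branch. Along a branch the relations $O,B,W$ only grow, and $\mathsf{fill}$ never calls $\mathsf{grow}$ or $\mathsf{merge}$. So the relational arguments take $O(n^{e+1})$ different values on the branch. The individual arguments also have polynomially many values. The derivation thus has polynomial height, whether or not its arguments describe a list. The system converges by stage $s_0+n^{O(1)}$, which is $\exp_j(\mathrm{poly})$. ∎

## 5 Future Work

We have not characterized second-order programs with logarithmically many stages. For the rest of the logarithmic column, we have proved the characterization for acceptance only, and we do not know whether it also holds for convergence.

Stage bounds are semantic conditions on programs. It would be useful to find natural syntactic fragments that match every case of Theorem 3. It also remains to see how the trade-off changes in the presence of negation under the well-founded or the stable model semantics.

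## Appendix A Proof of Lemma 1

*From programs to systems.* Give each propositional predicate $p$ a dummy individual argument, and replace its occurrences in bodies by $\exists x\,p(x)$. Quantify the variables that occur only in a body existentially. Join the clauses of each predicate by disjunction, and $\eta$-expand all arguments of predicate type. With the goal $\exists x\,\mathsf{accept}(x)$, the system has the same stages as the program.

*From systems to programs.* Make all bound variables distinct. For each occurrence of a subformula $\psi$, let $\bar Z$ list the variables in scope, in the order in which they are bound. Introduce a predicate $q_\psi$ with parameters $\bar Z$. Its order is at most $k$. Its clauses are as follows.

- The formula $\mathit{true}$ gives a fact, and $\mathit{false}$ gives no clause. An equality gives the clause with that equality as its body.
- A conjunction of $\chi$ and $\chi'$ gives $q_\psi\bar Z\leftarrow q_\chi\bar Z,\ q_{\chi'}\bar Z$. A disjunction gives one clause for each disjunct.
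- The formula $\exists x\,\chi$ gives $q_\psi\bar Z\leftarrow q_\chi\bar Z\,x$.
- An atom $H(A_1,\ldots,A_r)$ gives $q_\psi\bar Z\leftarrow H\,A_1'\cdots A_r'$. Here $u'=u$ for an individual $u$, and $(\lambda\bar Y.\chi)'$ is the partial application $(q_\chi\bar Z)$.

Add $p\,\bar X\leftarrow q_{\varphi_p}\bar X$ for each equation, and $\mathsf{accept}\leftarrow q_\psi$ for the goal $\psi$.

Given an interpretation $I$ of the system, let $\hat I$ extend it by giving each $q_\psi$ the value of $\psi$ in $I$, and $\mathsf{accept}$ the value of the goal. If $\mathbf M$ is the least fixpoint of the system, then $\hat{\mathbf M}$ is a model of the program. So every stage $J_u$ of the program satisfies $J_u\sqsubseteq\hat{\mathbf M}$.

Let $I_t$ be stage $t$ of the system, and let $c$ exceed the height of every formula, counting leaves as height $1$. Suppose that $J_u\sqsupseteq I_t$ on the original predicates. By induction on the height $h$ of $\psi$, the value of $q_\psi$ in $J_{u+h}$ is at least the value of $\psi$ in $I_t$. Hence $J_{u+c}\sqsupseteq\hat I_t$, and $J_{u+c}\sqsupseteq I_{t+1}$ on the original predicates. By induction on $t$,

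$$\hat I_t\sqsubseteq J_{c(t+1)}\sqsubseteq\hat{\mathbf M}.$$

This gives the claims about both acceptance and convergence. ∎

## Appendix B Proofs of Lemmas 2 and 3

We unfold the recursion into a single formula, lower the order of its variables, and evaluate the result.

Extend formulas by the nonrecursive construct $\mathsf{let}\ X=A\ \mathsf{in}\ \varphi$, where $X$ may have any argument type. The *size* $|\varphi|$ is the number of nodes of the syntax tree, with $\lambda X_1\ldots X_r$ counted as $r$ nodes. A *sentence* is a closed formula whose only predicate constants are those of the database.

Fix a system of order $k$ and a number $s$. For each defined predicate $p$ and each $t\le s$, take a variable $X_{p,t}$ of the same type. In order of increasing $t$, bind these variables by nested $\mathsf{let}$ constructs. The variable $X_{p,0}$ is bound to $\emptyset$. The variable $X_{p,t+1}$ is bound to $\lambda\bar X.\varphi_p$, with each defined predicate $q$ replaced by $X_{q,t}$. The innermost formula is the goal, with $q$ replaced by $X_{q,s}$.

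The resulting sentence $\Phi_s$ holds iff the system accepts at stage $s$. It has size $O(s+1)$. Its variables have order at most $k$, and their types come from a finite set that does not depend on $s$.

**Lemma 9.** *Let $\Phi$ be a sentence whose variables have order at most $l$, where $l\ge1$. In time $2^{O(|\Phi|)}$ one can construct a sentence of size at most $2^{|\Phi|}$, equivalent to $\Phi$ on all databases and universes, whose variables have order at most $l-1$. No new types are introduced.*

*Proof.* Every abstraction in $\Phi$ is bound by a $\mathsf{let}$ or is an argument of a variable. It therefore has order at most $l$, and its parameters have order less than $l$. So all variables of order $l$ are bound by $\mathsf{let}$. By the syntax of arguments, they occur only as heads of atoms.

Define a translation $\varphi\mapsto\varphi^\circ$ that commutes with every construct except $\mathsf{let}\ X=A\ \mathsf{in}\ \varphi$ with $X$ of order $l$. In that case write $A^\circ=\lambda Y_1\ldots Y_r.\psi$. The translation is $\varphi^\circ$ with every atom $X(A_1,\ldots,A_r)$ replaced by

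$$\mathsf{let}\ Y_1=A_1\ \mathsf{in}\ \cdots\ \mathsf{let}\ Y_r=A_r\ \mathsf{in}\ \psi,$$

renaming bound variables to avoid capture. This preserves meaning and removes $X$. The variables $Y_i$ have order less than $l$.

Each replacement turns one node into $|A^\circ|$ nodes and does not copy the arguments $A_i$. By induction, the result has size at most $|\varphi^\circ|\,|A^\circ|\le2^{|\varphi|+|A|}$. Any other construct contributes some $c\ge1$ nodes and has children of sizes $a_i\ge1$. Its translation has size at most $c+\sum_i2^{a_i}\le2^{c+\sum_ia_i}$. The same bounds hold for the intermediate results, which gives the running time. ∎

*Proof of Lemma 2.* Apply Lemma 9 to $\Phi_t$ exactly $k$ times. Only individual variables remain, and their $\mathsf{let}$ bindings can be removed by substitution. The result is an existential positive first-order sentence over the schema and the constants of the system. Such sentences are preserved by $h$. ∎

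**Lemma 10.** *Fix $m\ge0$, a schema, and a finite set of types of order at most $m+2$. There is a bound $V=\exp_m(\mathrm{poly})$ such that a sentence of size $M$ using these types can be evaluated in time $V^{O(M)}$ and space $(MV)^{O(1)}$.*

*Proof.* Close the set of types under taking argument types. By Fact 1, we can list the elements of those of order at most $m$. Choose $V\ge\max(n,2)$ to bound the time needed for this, and also the number of argument tuples of each type of order at most $m+1$. A relation of such a type is stored as a table of at most $V$ bits.

An *environment* $\eta$ assigns individuals or tables to variables of order at most $m+1$. To a variable of order $m+2$ it assigns a *closure* $\langle A,\eta'\rangle$, which consists of pointers to an abstraction and to an environment. We define a recursive procedure $\mathrm{eval}(\varphi,\eta)$ that returns a truth value.

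- Truth constants, equalities and database atoms are checked directly. Connectives and $\exists$ are handled by at most $V$ recursive calls.
- To *tabulate* an abstraction $\lambda\bar Y.\psi$ of order at most $m+1$, call $\mathrm{eval}(\psi,\eta[\bar Y\mapsto\bar v])$ for every tuple $\bar v$ from the lists. An individual argument is simply looked up.
- For $\mathsf{let}\ X=A\ \mathsf{in}\ \psi$, bind $X$ to $\langle A,\eta\rangle$ if it has order $m+2$, and otherwise to the result of tabulating $A$. Then evaluate $\psi$.
- For $X(\bar A)$, first tabulate the arguments, all of which have order at most $m+1$. Let $\bar v$ be the results. If $\eta(X)$ is a table, look up $\bar v$ in it. If it is a closure $\langle\lambda\bar Y.\psi,\eta'\rangle$, return $\mathrm{eval}(\psi,\eta'[\bar Y\mapsto\bar v])$.

Each case follows the semantics, so the procedure is correct provided that it terminates. To bound its depth, define

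$$\mathrm{wt}(\langle A,\eta'\rangle)=|A|+\mathrm{wt}(\eta'),$$

where $\mathrm{wt}(\eta)$ is the largest weight of a closure in $\eta$, or $0$ if there is none. We claim that $|\varphi|+\mathrm{wt}(\eta)$ strictly decreases in every recursive call.

This is clear for a call on a subformula that creates no closure. When a $\mathsf{let}$ creates the closure $\langle A,\eta\rangle$, the weight of the environment rises by $|A|$, while the size of the formula falls by $|A|+1$. When a closure $\langle\lambda\bar Y.\psi,\eta'\rangle$ of $\eta$ is entered, the new quantity is $|\psi|+\mathrm{wt}(\eta')$, which is less than $\mathrm{wt}(\eta)$. This proves the claim, so the recursion depth is at most $M$.

Each call makes $O(V)$ recursive calls and does $(MV)^{O(1)}$ other work. The total time is $V^{O(M)}$. Each call stores a bounded number of tables and pointers. Calls return only truth values, so environments can be kept as linked lists within the recursion stack. The total space is $(MV)^{O(1)}$. ∎

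*Proof of Lemma 3.* If $j=k-1$, compute the least model using Fact 1. Otherwise let $r=k+j-1$ and $m=\lfloor r/2\rfloor$. Then $1\le r\le2k-3$, so $m+2\le k$.

Translate the program into a system. Choose a polynomial $p$ with natural coefficients such that every accepted input is accepted at stage $s=\lceil\exp_j(p(n))\rceil$. Construct $\Phi_s$ and apply Lemma 9 exactly $k-m-2$ times. The resulting sentence has variables of order at most $m+2$. Since $j+(k-m-2)=r-m-1\ge0$, both its size $M$ and the time needed to construct it are at most $\exp_{r-m-1}(\mathrm{poly})$. Evaluate it by Lemma 10.

If $r=2m+1$, then both $M$ and $V$ are at most $\exp_m(\mathrm{poly})$. The space used is $\exp_m(\mathrm{poly})$.

If $r=2m$, then $m\ge1$, and both $M$ and $\log_2V$ are at most $\exp_{m-1}(\mathrm{poly})$. The time used is $2^{O(M\log V)}\le\exp_m(\mathrm{poly})$.

In both cases the problem belongs to $\mathcal C_r$. ∎
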